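\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bKS}{\beta_{\mathsf{KS}}}
\newcommand{\bU}{\beta_{\mathsf{unique}}}
\newcommand{\bR}{\beta_{\mathsf{Ram}}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dir}{\mathcal D}
\DeclareMathOperator{\atanh}{arctanh}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{Zeros below Kesten--Stigum: The Antiferromagnetic Ising Model on Near-Ramanujan Graphs of Every Degree}
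\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bencs, Huang, Lee, Liu and Regts proved that, with high probability, the antiferromagnetic Ising partition function of a random $d$-regular graph is zero-free and efficiently approximable up to the Kesten--Stigum threshold $\bKS$. They asked for a certifiable algorithm. We show that for every $d\ge3$ their zero-freeness theorem fails on some $d$-regular graphs of diverging girth whose nontrivial eigenvalues are at most $2\sqrt{d-1}+o(1)$ in absolute value. On these graphs, strictly below $\bKS$, Fisher zeros approach the real axis, the free energy exceeds that of the random graph, and Glauber dynamics is exponentially slow. Assuming the Kunisky--Yu conjecture on detecting random lifts, we deduce that no certifiable polynomial-time algorithm reaches $\bKS$, in any degree.

In the other direction, we prove that the spectral condition does determine the limiting free energy in a range extending beyond the uniqueness threshold. For large $d$, this range ends between $0.764\,\bKS$ and $0.783\,\bKS$.
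\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix $d\ge3$, and let $G=(V,E)$ be a $d$-regular graph on $n$ vertices. The \emph{antiferromagnetic Ising model} at inverse temperature $\beta\ge0$ gives $\sigma\in\{\pm1\}^V$ the weight $\exp(\beta\mathcal H_G(\sigma))$, where $\mathcal H_G(\sigma)$ is the number of edges whose endpoints disagree. The total weight is the \emph{partition function} $Z_G(\beta)$, and the normalized weights form the \emph{Gibbs measure}. Throughout, we write $\theta=\tanh(\beta/2)$ and
\[
\tZ_G(\beta)=2^{-n}\Big(\frac{1+e^\beta}{2}\Big)^{-dn/2}Z_G(\beta)=2^{-n}\sum_\sigma\prod_{uv\in E}(1-\theta\sigma_u\sigma_v),
\qquad \varphi_G(\beta)=\frac1n\log\tZ_G(\beta).
\]
Two thresholds govern the problem of approximating $Z_G(\beta)$:
\[
\bU=2\atanh\frac1{d-1},\qquad \bKS=2\atanh\frac1{\sqrt{d-1}}.
\]
On worst-case graphs the problem is tractable below $\bU$ and $\mathsf{NP}$-hard above it \cite{SST14,SS14}. On a uniformly random $d$-regular graph, $\varphi_G(\beta)\to0$ in probability for every $\beta<\bKS$ \cite{CLMS22}. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR26}, and independently Chen, Wang and Zhang \cite{CWZ26}, proved that for such $\beta$ a fixed complex neighborhood of $[0,\beta]$ is free of zeros of $Z_G$ with high probability. This yields a polynomial-time approximation scheme.

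The scheme does not recognize the graphs on which it is correct. In \cite[Section~1.1]{BHLLR26} the authors ask for one that does, and they note that no way of certifying zero-freeness is known.

\begin{problem}[Certifiable Counting]\label{prob}
Design a polynomial-time algorithm that, on \emph{every} simple $d$-regular graph $G$, either declines to answer or approximates $Z_G(\beta)$ within a prescribed factor. On a uniformly random $d$-regular graph it must decline with probability $o(1)$.
\end{problem}

There is a natural candidate for the certificate. Let $\lambda(G)$ be the norm of the adjacency matrix $A$ on $\one^\perp$, and put $\Lambda=2\sqrt{d-1}$. We call $G$ \emph{Ramanujan} if $\lambda(G)\le\Lambda$; this excludes bipartite graphs. A sequence of simple $d$-regular graphs with $n\to\infty$ is \emph{near-Ramanujan} if $\lambda(G)\le\Lambda+o(1)$. Random regular graphs satisfy this bound with high probability \cite{Fri08}.

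The paramagnetic state is linearly stable when $(1+(d-1)\theta^2)I+\theta A$ is positive definite. For a Ramanujan graph the eigenvalues of this matrix are at least $(1-\theta\sqrt{d-1})^2$, which first vanishes at $\bKS$. One might therefore expect the results of \cite{BHLLR26} to hold for all near-Ramanujan graphs of large girth.

\subsection{Main Results}

We show that this expectation is false in every degree.

\begin{theorem}[Zeros]\label{thm:zeros}
For every $d\ge3$ there are $\beta_0=\beta_0(d)<\bKS$ and a near-Ramanujan sequence of $d$-regular graphs, with girth tending to infinity, along which the following hold.
\begin{enumerate}
\item For every $\beta\in(\beta_0,\bKS)$, we have $\liminf\varphi_G(\beta)>0$.
\item Every complex neighborhood of $[0,\beta_0]$ contains $\Omega(n)$ zeros of $Z_G$, counted with multiplicity.
\item For every $\beta\in(\beta_0,\bKS)$, Glauber dynamics has mixing time $e^{\Omega(n)}$.
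\end{enumerate}
For all sufficiently large $d$ one may take $\beta_0=0.783\,\bKS$.
\end{theorem}

The $o(1)$ slack in the spectral condition is not what causes this behavior.

\begin{theorem}[Exactly Ramanujan Graphs]\label{thm:lps}
There is an explicit infinite family of $54$-regular Ramanujan Cayley graphs of girth $\Omega(\log n)$ for which (a) and (b) of Theorem~\ref{thm:zeros} hold with $\beta_0=0.97\,\bKS$.
\end{theorem}

Both theorems are unconditional, and they rule out certificates based on girth and $\lambda(G)$. To rule out all certificates we need a complexity assumption. The graphs in Theorem~\ref{thm:zeros} are random lifts of a fixed Ramanujan multigraph (see Section~\ref{ss:prelim}). Kunisky and Yu \cite[Conjecture~1.6]{KY24} conjecture that such lifts, after a small amount of noise, cannot be efficiently distinguished from random regular graphs. We let the noise be adversarial, which only weakens the assumption.

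\begin{conjecture}[Kunisky--Yu]\label{conj}
Let $H$ be a Ramanujan $d$-regular multigraph and let $\xi>0$. No polynomial-time test has both of the following properties as $m\to\infty$ through even integers, where $n=m|V(H)|$.
\begin{enumerate}
\item With high probability it accepts a uniformly random $d$-regular graph on $n$ vertices.
\item With high probability over a random $m$-lift of $H$, it rejects every $d$-regular multigraph obtained from the lift by replacing at most $\xi n$ edges.
\end{enumerate}
\end{conjecture}

\begin{theorem}[Certifiability]\label{thm:cert}
Assume Conjecture~\ref{conj}. For every $d\ge3$ and $\beta\in(\beta_0,\bKS)$ there is $c>0$ such that Problem~\ref{prob} has no solution, even with approximation factor $e^{cn}$. Moreover, no polynomial-time testable property both holds with high probability for random $d$-regular graphs and implies zero-freeness in a fixed neighborhood of $[0,\beta]$.
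\end{theorem}

Finally, we show that the spectrum does certify the free energy over a substantial range. Define the \emph{Ramanujan threshold} $\bR(d)$ as the supremum of those $\beta$ for which $\varphi_G\to0$ pointwise on $[0,\beta]$ along every near-Ramanujan sequence.

\begin{theorem}[The Ramanujan Threshold]\label{thm:converse}
For every $d\ge3$ we have $\bU<\bR<\bKS$. For all sufficiently large $d$,
\[
0.764\,\bKS\le\bR\le0.783\,\bKS .
\]
For every fixed $\beta<\bR$ and $c>0$, Problem~\ref{prob} has a solution with approximation factor $e^{cn}$.
\end{theorem}

\begin{remark}[Accuracy]
The positive part of Theorem~\ref{thm:converse} concerns only the exponential order of $Z_G$. We do not prove zero-freeness, or give a certifiable $(1+\varepsilon)$-approximation, below $\bR$.
\end{remark}

\begin{remark}[The Constants]
We do not optimize $\beta_0$ for small $d$, and we leave open the gap between $0.764$ and $0.783$. Both numbers come from the function \eqref{e:limit}. Up to rounding, they mark where it acquires a critical point and where its maximum becomes positive.
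\end{remark}

\subsection{Prior Work}

\paragraph{Random Regular Graphs} In addition to the counting algorithms of \cite{BHLLR26,CWZ26}, Galanis, \v Stefankovi\v c and Zhang \cite{GSZ26} give a sampler for every $\beta<\bKS$. Its guarantee also holds with high probability over the graph. The certifiable algorithms discussed in \cite{BHLLR26} are spectral \cite{KLR22,AKV24}. They achieve high accuracy, and for large $d$ they reach about $\bKS/4$. Hardness under spectral constraints on general interaction matrices is studied in \cite{Kun24,GKK24}.

\paragraph{Quiet Planting} The closest earlier works are those of Bandeira, Banks, Kunisky, Moore and Wein \cite{BBKMW21} and of Kunisky and Yu \cite{KY24}, which build on \cite{BKW20}. They hide large cuts in lifts of Ramanujan multigraphs and deduce conditional hardness of certifying the maximum cut. Both the use of lifts and the step from detection to certification are theirs.

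For large $d$, the cut planted in \cite{BBKMW21} already forces $\varphi_G>0$ for $0.893\,\bKS\le\beta\le\bKS$; see \eqref{e:cut}. The examples of \cite{KY24} in degrees $3$ and $4$ do not settle our question in this way. They cut $94.4\%$ and $87.5\%$ of the edges, whereas a single configuration would have to cut more than $95.8\%$ and $91.7\%$. We use a different mechanism in the smallest degrees.

\paragraph{The Bethe Free Energy} The relation between the Hessian of the Bethe free energy and the spectrum is well known \cite{WF09}. The large-degree expansion that we use is that of Thouless, Anderson and Palmer \cite{TAP77}. Our second moment bound is in the spirit of the matrix norm method of \cite{GSV15}, and it uses the perturbation argument of Holley and Stroock \cite{HS87}. We obtain free energies by integrating a local energy, as in \cite{DM10}. We pass from local structure to zeros through their power sums, as in \cite{CF16}.

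\section{Technical Overview}

\subsection{Flat Eigenvectors at the Spectral Edge}

Theorems~\ref{thm:zeros} and \ref{thm:cert} follow from the next statement, which is our main technical result.

\begin{theorem}\label{thm:lifts}
For every $d\ge3$ there are a Ramanujan $d$-regular multigraph $H$ and $\beta_0<\bKS$ with the following property. For each $\beta\in(\beta_0,\bKS)$ there is $c>0$ such that a random lift $G$ of $H$ satisfies $\varphi_G(\beta)\ge c$ with high probability. For all sufficiently large $d$ one may take $\beta_0=0.783\,\bKS$.
\end{theorem}

We abbreviate $D=d-1$ and $b=\theta\sqrt D$, so that $\bKS$ corresponds to $b=1$. Configurations on a lift whose fibers have prescribed magnetizations $x$ have total expected weight governed by the Bethe functional $F_H(x)$. In Section~\ref{s:reduction} we show that this expectation is attained, to exponential order, when $\|x\|_\infty^2\ll1-b$.

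Suppose that $H$ has an eigenvector $f$ with eigenvalue exactly $-\Lambda$. Then $F_H(\varepsilon f)$ consists of a loss of order $(1-b)^2\varepsilon^2$, a quartic term, and higher terms. If the quartic term is positive, it wins as soon as $1-b\ll\varepsilon$. Because the loss vanishes to \emph{second} order at $b=1$, there is a window $\varepsilon^2\ll1-b\ll\varepsilon$ in which both requirements hold.

The quartic term turns out to be positive exactly when
\begin{equation}\label{e:flat}
3d\,\Dir(f)<2(d-2)^2N(f),\qquad \Dir(f)=\frac12\sum_{u,v}A_{uv}(f_u^2-f_v^2)^2,\qquad N(f)=\sum_vf_v^4 .
\end{equation}
In words, $|f|$ must be sufficiently flat. For comparison, a Gaussian wave with eigenvalue $-\Lambda$ gives equality in \eqref{e:flat} in expectation, and almost eigenvectors of random regular graphs are locally Gaussian \cite{BS19}. So random graphs sit on the boundary of the criterion. We do not use this observation in the proofs.

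Section~\ref{s:base} constructs Ramanujan multigraphs satisfying \eqref{e:flat} for $3\le d\le6$. For $d\ge7$ it constructs Ramanujan multigraphs with a sufficiently large cut. Section~\ref{s:zeros} derives the statements about zeros and mixing, and Section~\ref{s:converse} proves Theorem~\ref{thm:converse}.

\subsection{Preliminaries}\label{ss:prelim}

We always have $0\le\beta\le\bKS$, so $\theta\le2^{-1/2}$. We use Pinsker's inequality $\KL(Q\|P)\ge\frac12\|Q-P\|_1^2$ and the variational bound
\begin{equation}\label{e:dv}
\KL(Q\|P)\ge\E_Q\log\phi-\log\E_P\phi\qquad(\phi\ge0).
\end{equation}

\paragraph{Random Lifts} We follow the conventions of \cite{KY24}. A $d$-regular multigraph $H$ is a symmetric nonnegative integer matrix $A$ with row sums $d$. Its diagonal entries count \emph{half-loops}, each contributing $1$ to the degree.

For even $m$, a random $m$-lift replaces each vertex by a \emph{fiber} of $m$ vertices. Each edge becomes a uniform perfect matching between two fibers, and each half-loop becomes a uniform perfect matching within one fiber. The matchings are independent. We use two facts.
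\begin{enumerate}[label=(L\arabic*)]
\item If $H$ is Ramanujan, then $\lambda(G)\le\Lambda+o(1)$ with high probability. This is due to Bordenave and Collins \cite{BC19}; see \cite[Proposition~1.4]{KY24}.
\item For fixed $g\ge2$, the probability that $G$ is simple with girth greater than $g$ has a positive limit.
\end{enumerate}
Fact (L2) is the usual Poisson limit for short cycles, with parallel edges counted as $2$-cycles. Any $k$ mutually consistent edges are present with probability $(1+o(1))m^{-k}$. A union of overlapping cycles has more edges than vertices, so such unions contribute $O(1/m)$ to each factorial moment.

\paragraph{The Bethe Functional} Let $\omega(s,t)=(1-\theta st)/4$, a law on $\{\pm1\}^2$. Let $I_1(x)$ be the relative entropy of a spin of mean $x$ with respect to a uniform spin. Let $I_2(x,y)$ be the minimum of $\KL(\nu\|\omega)$ over laws $\nu$ with means $x,y$, and let $\nu_{x,y}$ be the minimizer. Define
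\[
F_H(x)=D\sum_vI_1(x_v)-\frac12\sum_{u,v}A_{uv}I_2(x_u,x_v),\qquad x\in[-1,1]^{V(H)}.
\]
On $(-1,1)^2$, the function $I_2$ is analytic and is the Legendre transform of
\[
L(a,a')=\log\cosh a+\log\cosh a'+\log(1-\theta\tanh a\tanh a').
\]
Moreover $\nu_{x,y}(s,t)\propto\omega(s,t)e^{as+a't}$ with $(a,a')=\nabla I_2(x,y)$. Writing $\alpha=\tanh a$ and $\alpha'=\tanh a'$, we have
\begin{equation}\label{e:param}
x=\frac{\alpha-\theta\alpha'}{1-\theta\alpha\alpha'},\qquad y=\frac{\alpha'-\theta\alpha}{1-\theta\alpha\alpha'},\qquad \E_{\nu_{x,y}}[st]=\frac{\alpha\alpha'-\theta}{1-\theta\alpha\alpha'} .
\end{equation}
In particular $|\alpha|+|\alpha'|=O(|x|+|y|)$.

\begin{lemma}[Expansions]\label{l:exp}
The following hold uniformly in $\theta$.
\begin{enumerate}
\item Near the origin, up to terms of order six, $I_1(x)=x^2/2+x^4/12$ and
\[
I_2(x,y)=\frac{x^2+y^2+2\theta xy}{2(1-\theta^2)}+\frac{(1-3\theta^2)(x^4+y^4)-8\theta^3(x^3y+xy^3)-6\theta^2(1+\theta^2)x^2y^2}{12(1-\theta^2)^3}.
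\]
\item On all of $(-1,1)^2$,
\[
\partial_xI_2(x,y)-\atanh x=\atanh(\theta\alpha')=\theta y+\theta^2x(1-y^2)+O\big(\theta^3(|x|+|y|)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $L$ is even. Its quadratic and quartic parts are
\[
L_2=\tfrac12(a^2+a'^2)-\theta aa',\qquad L_4=-\tfrac1{12}(a^4+a'^4)+\tfrac\theta3(a^3a'+aa'^3)-\tfrac{\theta^2}2a^2a'^2 .
\]
To fourth order, its Legendre transform is $L_2^*-L_4\circ\nabla L_2^*$, where $\nabla L_2^*=(x+\theta y,y+\theta x)/(1-\theta^2)$. Expanding gives (a).

The first equality in (b) is the addition formula for $\tanh$ applied to \eqref{e:param}. For the second, solve \eqref{e:param} to get $\alpha'=y+\theta\alpha(1-y^2)/(1+\theta\alpha y)$, and likewise $\alpha=x+O(\theta|\alpha'|)$.
\end{proof}

By (a), the quadratic part of $F_H$ at the origin is
\begin{equation}\label{e:hess}
-\frac{(1+b^2)\|x\|^2+\theta\langle x,Ax\rangle}{2(1-\theta^2)} .
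\end{equation}

\subsection{Proof of Theorem~\ref{thm:cert}}

Take $H$ from Theorem~\ref{thm:lifts}, and choose $c>0$ so that its lifts satisfy $\varphi_G(\beta)\ge5c$ with high probability. Put $\xi=c/\beta$. Replacing $\xi n$ edges changes $\varphi_G(\beta)$ by at most $c$.

Suppose that Problem~\ref{prob} has a solution with factor $e^{cn}$. Let $z=2((1+e^\beta)/2)^{d/2}$, and fix a rational $\zeta\in(ze^{2c},ze^{3c})$. Consider the test that accepts when the input is simple and the algorithm answers with a value at most $\zeta^n$. It accepts a random regular graph with high probability, because $\varphi_G(\beta)\to0$ there \cite{CLMS22}. With high probability over the lift, any answer on any perturbation of it is at least $(ze^{3c})^n$, so the test rejects. This contradicts Conjecture~\ref{conj}.

For the last assertion, zero-freeness in a fixed neighborhood of $[0,\beta]$ allows one to approximate $Z_G(\beta)$ within a factor $2$ in polynomial time \cite{Bar16,PR17}; see \cite[Section~2.3]{BHLLR26}. A testable property implying zero-freeness would therefore solve Problem~\ref{prob}. \qed

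\section{Reduction from Random Lifts to the Bethe Functional}\label{s:reduction}

Fix $H$ and $x\in(-1,1)^{V(H)}$. Let $\nu_v$ be the law of a spin of mean $x_v$. For an edge or half-loop $e=uv$, let $\nu_e=\nu_{x_u,x_v}$. A coupling $\gamma_e$ of $\nu_e$ with itself induces self-couplings $\gamma_u,\gamma_v$ of $\nu_u,\nu_v$. We write
\[
K_e=\KL(\gamma_e\|\nu_e^{\otimes2}),\qquad K_v=\KL(\gamma_v\|\nu_v^{\otimes2}).
\]

\begin{definition}
The profile $x$ is \emph{stable} if $D(K_u+K_v)\le dK_e$ for every $e=uv$ and every coupling $\gamma_e$ under which the two copies agree with probability at least $1/4$ at each endpoint.
\end{definition}

For a lift $G$ and $B\subseteq[-1,1]^{V(H)}$, let $\tZ_G[B]$ be the contribution to $\tZ_G(\beta)$ of the configurations whose vector of fiber averages lies in $B$.

\begin{proposition}\label{p:moments}
Let $G$ be a random $m$-lift of $H$.
\begin{enumerate}
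\item We have $\E\tZ_G[B]\le m^{O(1)}\exp(m\sup_BF_H)$.
\item If $x$ is stable and lies in the interior of $B$, then $\log\tZ_G[B]\ge mF_H(x)-o(m)$ with high probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w_e=1$ for edges and $w_e=1/2$ for half-loops. The \emph{type} of a labeling of $G$ by a finite alphabet records the empirical law $\pi_v$ on each fiber and the empirical law $\pi_e$ across each matching. For a half-loop we count both orientations. By Stirling's formula, the expected number of labelings of a feasible type is, up to polynomial factors,
\begin{equation}\label{e:types}
\exp\Big(m\sum_ew_e\mathsf h(\pi_e)-mD\sum_v\mathsf h(\pi_v)\Big),
\end{equation}
where $\mathsf h$ denotes entropy. All spin configurations of a given type have the same weight. Their expected contribution to $\tZ_G$ has exponential rate
\[
D\sum_v\KL(\pi_v\|\mathrm{unif})-\sum_ew_e\KL(\pi_e\|\omega).
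\]
There are polynomially many types, so (a) follows.

For (b), choose a feasible type within $O(1/m)$ of $\nu$, by rounding each $m\nu_v(+)$ and $m\nu_e(+,+)$ to an even integer. Let $X$ count the configurations of this type. Their expected contribution is $e^{mF_H(x)+o(m)}$.

Call two configurations \emph{compatible} if they agree on at least a quarter of every fiber. Let $X_2$ count the ordered compatible pairs of our type. Three sign vectors cannot have all pairwise overlaps below $-1/2$. By Ramsey's theorem, there is therefore $T=T(H)$ such that any $T$ configurations include a compatible pair. Sampling $T$ of the $X$ configurations independently shows that $X^2\le\binom T2X_2$.

Now apply \eqref{e:types} with alphabet $\{\pm1\}^2$. By compactness and continuity of entropy,
\[
\E X_2\le(\E X)^2\exp\Big(m\max_\gamma\Big[D\sum_vK_v-\sum_ew_eK_e\Big]+o(m)\Big).
\]
The maximum is over consistent families of couplings with agreement probabilities at least $1/4$. Since $\sum_{e=uv}w_e(K_u+K_v)=d\sum_vK_v$, stability makes it nonpositive. The Paley--Zygmund inequality then gives the bound in (b) with probability $e^{-o(m)}$.

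Switching two edges in one matching changes $\log\tZ_G[B]$ by at most $2\beta$. Exposing the matchings edge by edge and applying Azuma's inequality, a deviation of $\delta m$ from the mean has probability $e^{-\Omega(\delta^2m)}$. Hence the bound holds with high probability.
\end{proof}

We verify stability in two regimes. In the first, it is essential that the error is quadratic in $x$.

\begin{lemma}\label{l:stable}
There is $C=C(d)$ such that $x$ is stable whenever
\[
\textup{(a)}\quad\theta^2+C\|x\|_\infty^2\le1/D,\qquad\text{or}\qquad\textup{(b)}\quad\theta\sqrt d\le(1-\theta)^2 .
\]
\end{lemma}

\begin{proof}
Write $(s_u,s_v)$ and $(s'_u,s'_v)$ for the two copies.

(a) Put $\varepsilon=\|x\|_\infty$, which is small if $C$ is large. Let $\tau_u=s_us'_u$ and $\tau_v=s_vs'_v$. Denote by $Q$ and $P$ the laws of $(\tau_u,\tau_v)$ under $\gamma_e$ and $\nu_e^{\otimes2}$. By \eqref{e:param}, $\E_{\nu_e}[s_us_v]=-\theta+O(\varepsilon^2)$. Also $\E_P\tau_u=x_u^2$ and $\E_P\tau_v=x_v^2$. Hence $P$ is within a factor $1+O(\varepsilon^2)$ of $P^0=(1+\theta^2\tau_u\tau_v)/4$.

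Two-function hypercontractivity \cite{OD14} states that $\E_{P^0}[g(\tau_u)g'(\tau_v)]\le\|g\|_p\|g'\|_p$ for $p=1+\theta^2$. For any law $Q'$, apply \eqref{e:dv} with $\phi=(2Q'_u)^{1/p}(2Q'_v)^{1/p}$ to get
\[
\KL(Q'_u\|P^0_u)+\KL(Q'_v\|P^0_v)\le(1+\theta^2)\KL(Q'\|P^0).
\]
By the chain rule, this says that for all $\phi\ge0$,
\[
(1-\theta^2)\Ent_{P^0}(\phi)\le\E_{P^0}\Ent(\phi\mid\tau_u)+\E_{P^0}\Ent(\phi\mid\tau_v).
\]
Each of these three entropies equals $\inf_c\E_{P^0}[\phi\log(\phi/c)-\phi+c]$. Here $c>0$ ranges over constants, functions of $\tau_u$, or functions of $\tau_v$, respectively. The integrand is nonnegative, so replacing $P^0$ by $P$ changes each entropy by a factor $1+O(\varepsilon^2)$. Taking $\phi=Q/P$ and using $\KL(Q\|P)\le K_e$, we obtain
\begin{equation}\label{e:tau}
\KL(Q_u\|P_u)+\KL(Q_v\|P_v)\le(1+\theta^2+O(\varepsilon^2))K_e .
\end{equation}

It remains to compare $K_u$ with $\KL(Q_u\|P_u)$. Let $\pi=Q_u(1)\ge1/4$ and $\pi_0=P_u(1)\ge1/2$. Given $\tau_u=-1$, the spin $s_u$ is uniform under both $\gamma_u$ and $\nu_u^{\otimes2}$. Given $\tau_u=1$, its means are $x_u/\pi$ and $x_u/\pi_0$. The chain rule and Pinsker's inequality give
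\[
K_u=\KL(Q_u\|P_u)+O\big(\varepsilon^2(\pi-\pi_0)^2\big)\le(1+O(\varepsilon^2))\KL(Q_u\|P_u).
\]
Together with \eqref{e:tau}, this yields $K_u+K_v\le(1+\theta^2+C\varepsilon^2)K_e\le(d/D)K_e$.

(b) The density of $\nu_e$ with respect to $\nu_u\otimes\nu_v$ is $W=1+\kappa(s_u-x_u)(s_v-x_v)$. From \eqref{e:param},
\[
|\kappa|=\frac{\theta(1-\theta\alpha\alpha')^2}{(1-\theta^2\alpha^2)(1-\theta^2\alpha'^2)}\le\frac\theta{(1-\theta)^2}\le d^{-1/2}.
\]
Let $W'$ be the same function of the second copy, and let $c_u$ be the covariance of $s_u,s'_u$ under $\gamma_u$. Then \eqref{e:dv} with $\phi=WW'$ gives
\[
K_e-K_u-K_v=\KL(\gamma_e\|\gamma_u\otimes\gamma_v)-\E_{\gamma_e}\log(WW')\ge-\log(1+\kappa^2c_uc_v).
\]
Since $\|\gamma_u-\nu_u^{\otimes2}\|_1=|c_u|$, Pinsker's inequality gives $|c_uc_v|\le K_u+K_v$. Thus $K_e\ge(1-1/d)(K_u+K_v)$.
\end{proof}

\section{Construction of the Base Graphs}\label{s:base}

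In this section we prove Theorem~\ref{thm:lifts}. Call a pair $(R,S)$ of symmetric $r\times r$ integer matrices \emph{admissible} if
\begin{itemize}
\item $|S_{uv}|\le R_{uv}$ and $S_{uv}\equiv R_{uv}\pmod2$ for all $u,v$;
\item $R$ is a Ramanujan $d$-regular multigraph, and $\|S\|\le\Lambda$.
\end{itemize}
Such a pair defines a $d$-regular multigraph $H$ with adjacency matrix
\[
A=\frac12\begin{pmatrix}R-S&R+S\\R+S&R-S\end{pmatrix}.
\]
This matrix acts as $R$ on vectors $(g,g)$ and as $-S$ on vectors $(g,-g)$. Hence $H$ is Ramanujan. Below, $J$ denotes the all-ones matrix.

\subsection{The quartic criterion}

\begin{proposition}\label{p:quartic}
Suppose that a $d$-regular multigraph $H$ has an eigenvector $f$ with eigenvalue $-\Lambda$ that satisfies \eqref{e:flat}. Then for every $\beta<\bKS$ sufficiently close to $\bKS$ there is a stable $x$ with $F_H(x)>0$.
\end{proposition}

\begin{proof}
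Write $N=N(f)$ and $\Dir=\Dir(f)$. We have $\langle f^3,Af\rangle=-\Lambda N$ and $\langle f^2,Af^2\rangle=dN-\Dir$. At $b=1$, put $z=\theta^2=1/D$, so that $\theta\Lambda=2$. By Lemma~\ref{l:exp}(a), the coefficient of $\varepsilon^4$ in $F_H(\varepsilon f)$ is then
\[
\Gamma=\frac{DN}{12}-\frac{(1-3z)dN+16zN-3z(1+z)(dN-\Dir)}{12(1-z)^3}.
\]
Since $d=(1+z)/z$, the coefficient of $N$ in the last numerator is $(1-z)^2(1-3z)/z$. Therefore
\[
\Gamma=\frac{N}{6(1-z)}-\frac{z(1+z)\Dir}{4(1-z)^3}=\frac{D}{12(d-2)^3}\big(2(d-2)^2N-3d\,\Dir\big)>0 .
\]
For $b<1$, take $\varepsilon=(1-b)^{2/3}$. As $b\uparrow1$, \eqref{e:hess} gives
\[
F_H(\varepsilon f)=-\frac{(1-b)^2\|f\|^2}{2(1-\theta^2)}\varepsilon^2+\big(\Gamma+O(1-b)\big)\varepsilon^4+O(\varepsilon^6)=\Gamma\varepsilon^4+O(\varepsilon^5).
\]
Also $1/D-\theta^2\ge\varepsilon^{3/2}/D$. So Lemma~\ref{l:stable}(a) applies to $x=\varepsilon f$ once $\varepsilon$ is small.
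\end{proof}

\subsection{Degrees three to six}

For each of these degrees we give a nonnegative matrix $S$ with a positive eigenvector $g$ of eigenvalue $\Lambda$. Then $\|S\|=\Lambda$ by the Perron--Frobenius theorem. We obtain $R$ by adding even numbers to the diagonal of $S$ until the row sums equal $d$.

The vector $f=(g,-g)$ has eigenvalue $-\Lambda$ in $H$. Both $\Dir(f)$ and $N(f)$ are twice the corresponding quantities for $g$ on $R$, which we denote by $\Dir$ and $N$.

\paragraph{Degree 3} Let $S$ be the graph on the twelve vertices $o,p_1,p_2$ and $u_i,v_i,w_i$ for $i=1,2,3$, with edges $u_io$, $u_iw_i$, $u_iv_i$, $v_ip_1$ and $v_ip_2$. Take
\[
g(w_i)=1,\qquad g(u_i)=2\sqrt2,\qquad g(o)=3,\qquad g(v_i)=4,\qquad g(p_1)=g(p_2)=3\sqrt2 .
\]
Then $Sg=2\sqrt2\,g$. The matrix $R$ adds $2$ at each leaf $w_i$, so $R\succeq S\succeq-\Lambda I$.

The vectors fixed by permutations of $i\in\{1,2,3\}$ form an invariant subspace, on which $R-S$ has rank one. So $3$ is the only eigenvalue of $R$ above $\Lambda$ there. On the orthogonal complement, $R$ acts as two copies of
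\[
\begin{pmatrix}2&1&0\\1&0&1\\0&1&0\end{pmatrix},
\]
whose Frobenius norm is $\sqrt8=\Lambda$. Thus $R$ is Ramanujan. Finally,
\[
\Dir=3(1^2+7^2+8^2)+6\cdot2^2=366,\qquad N=3(1+64+256)+81+2\cdot324=1692 .
\]

\paragraph{Degree 4} Take
\[
S=\begin{pmatrix}0&Q\\Q^{\mathsf T}&0\end{pmatrix},\qquad Q=\begin{pmatrix}2&1&1\\2&1&1\end{pmatrix},\qquad g=(\sqrt3,\sqrt3,2,1,1).
\]
The eigenvalues of $R=S+\diag(0,0,0,2,2)$ are $4,2,0,-1\pm\sqrt5$.

\paragraph{Degree 5} Take $S=J+\diag(2,0,0)$ and $g=(2,1,1)$. The eigenvalues of $R=J+2I$ are $5,2,2$.

\paragraph{Degree 6} Take
\[
S=\begin{pmatrix}0&4&2\\4&0&0\\2&0&0\end{pmatrix},\qquad g=(\sqrt5,2,1).
\]
The eigenvalues of $R=S+\diag(0,2,4)$ are $6,\pm\sqrt{12}$.

\medskip
All four pairs are admissible, and the following table verifies \eqref{e:flat}.
\[
\begin{array}{c|cccc}
d&3&4&5&6\\\hline
\Dir&366&20&18&36\\
N&1692&36&18&42\\\hline
3d\,\Dir&3294&240&270&648\\
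2(d-2)^2N&3384&288&324&1344
\end{array}
\]
Propositions~\ref{p:quartic} and \ref{p:moments}(b) now prove Theorem~\ref{thm:lifts} for $3\le d\le6$.

\subsection{Degrees seven and above}

If a $d$-regular graph has a configuration with $\langle\sigma,A\sigma\rangle=-sn$, then this configuration alone gives
\begin{equation}\label{e:cut}
\varphi_G(\beta)\ge\frac{\beta s}4-\frac d2\log\cosh\frac\beta2-\log2 .
\end{equation}
The right side is positive at $\bKS$, and hence slightly below $\bKS$, provided that
\[
s>s_d:=\frac{2\log2-\frac d2\log(1-1/D)}{\atanh(D^{-1/2})} .
\]
The lift of the configuration $(\one,-\one)$ has $s$ equal to the average row sum of $S$. It therefore suffices to find an admissible pair whose average row sum exceeds $s_d$.

We take $S=J+M$ with $\|M\|<\Lambda$. Then $S\succeq-\Lambda I$, and $S\preceq\Lambda I$ holds exactly when
\begin{equation}\label{e:schur}
\one^{\mathsf T}(\Lambda I-M)^{-1}\one\le1 .
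\end{equation}

\paragraph{Degree 7} Take $r=7$, $R=J$, and $M=-2\left(\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)\oplus I_5\right)$. Then $S$ has entries $\pm1$, and $\|M\|=1+\sqrt5$. The left side of \eqref{e:schur} is
\[
\frac{2\Lambda-2}{\Lambda^2+2\Lambda-4}+\frac5{\Lambda+2}<0.99 .
\]
The average row sum is $33/7>4.71$, while $s_7<4.68$.

\paragraph{The Matrix $S$ for $d\ge8$} Let $j$ be the largest integer with $j\le\Lambda$ and $j\equiv d\pmod2$, and put $y=\Lambda-j\in[0,2)$. For the size $r$ chosen below, set $t=\lfloor y(r+y-2)/2\rfloor<r$. Let $M$ be diagonal, with $t$ entries equal to $j+2-r$ and the others equal to $j-r$. Condition \eqref{e:schur} reads
\[
\frac{r-t}{r+y}+\frac t{r+y-2}\le1 ,
\]
and it holds by the choice of $t$. The average row sum is
\begin{equation}\label{e:avg}
s=j+\frac{2t}r>\Lambda-\frac{2+y(2-y)}r\ge\Lambda-\frac3r .
\end{equation}

\paragraph{The Matrix $R$ for $8\le d\le26$} Put $k=(d-j)/2\ge1$, $r=j+k+1$, and $R=J+(k-1)I$. The diagonal entries of $R$ equal $k$, and those of $S$ equal $-k$ or $2-k$. In this range $d+4\le3\Lambda$, which implies $k+1<\Lambda$. Hence $\|M\|<\Lambda$ and $R$ is Ramanujan, so the pair is admissible.

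\paragraph{The Matrix $R$ for $d\ge27$} Put $r=j$. Then $\|M\|\le2$, and the diagonal entries of $S$ are $1$ or $3$. Write $d=cr+2k$ with $c$ odd and $|2k|\le r$. Since $d/r>2$, we have $c\ge3$.

If $k\ge0$, take $R=cJ+2kI$. If $k<0$, take $R=cJ-2C$, where $C$ is a symmetric $0/1$ matrix with row sums $|k|$ and at most one nonzero diagonal entry. Such a matrix comes from a simple graph that is $|k|$-regular, except for one vertex of degree $|k|-1$ when $rk$ is odd. We place that vertex where $S_{vv}=1$, which is possible because $t<r$.

In both cases $R$ has odd entries and dominates $S$. Its norm on $\one^\perp$ is at most $2|k|\le\Lambda$. So the pair is admissible.

\paragraph{Comparison with $s_d$} For $8\le d\le11$ we compute directly.
\[
\begin{array}{c|cccc}
d&8&9&10&11\\\hline
(j,r,t)&(4,7,4)&(5,8,2)&(6,9,0)&(5,9,5)\\
s&36/7&11/2&6&55/9\\
\text{upper bound on }s_d&5.04&5.38&5.70&6.01
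\end{array}
\]
For $d\ge12$ we have $r\Lambda>60$. Indeed, $r\ge10$ and $\Lambda>6$ when $d\le26$, while $r>8$ and $\Lambda>10$ otherwise. So \eqref{e:avg} gives $s>0.95\Lambda$. On the other hand, with $z=1/D\le1/11$,
\[
(0.95\Lambda-s_d)\atanh\sqrt z=1.4-2\log2-\sum_{i\ge1}\Big(\frac1{2i(i+1)}+\frac1{10}\Big)\frac{z^i}{2i+1}\ge0.0137-\frac7{600}>0 .
\]
This proves the first assertion of Theorem~\ref{thm:lifts} for every $d\ge7$.

\subsection{Large degree}

Take $R=(d)$ and $S=(j)$, with $j$ as above. Then $H$ is the two-vertex multigraph underlying the equitable block model of \cite{BBKMW21}. Integrating Lemma~\ref{l:exp}(b) gives
\[
I_2(x,y)=I_1(x)+I_1(y)+\theta xy+\tfrac12\theta^2(x^2+y^2-x^2y^2)+O(\theta^3).
\]
Hence, up to an error $O(d^{-1/2})$, the quantity $\frac12F_H(\sqrt q,-\sqrt q)$ equals
\begin{equation}\label{e:limit}
bq-\frac{b^2}4(2q-q^2)-I_1(\sqrt q).
\end{equation}
At $q=9/16$ this is $\frac9{16}b-\frac{207}{1024}b^2-\frac78\log7+\log4$. It increases with $b\in[0,1]$ and exceeds $10^{-4}$ at $b=0.783$.

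We have $b=\beta/\bKS+O(1/d)$. For large $d$ and $b\le0.9$, every profile is stable by Lemma~\ref{l:stable}(b). So Proposition~\ref{p:moments}(b) covers all $\beta\ge0.783\,\bKS$ with $b\le0.9$. For $0.9\le b\le1$, the bound \eqref{e:cut} with $s=j$ is $b-b^2/4-\log2-O(d^{-1/2})$, which is positive for large $d$. This completes the proof of Theorem~\ref{thm:lifts}. \qed

\section{Zeros and Slow Mixing}\label{s:zeros}

\begin{lemma}\label{l:zeros}
Suppose that a sequence of $d$-regular graphs has girth tending to infinity and $\liminf\varphi_G(\beta)>0$. Then every complex neighborhood of $[0,\beta]$ contains $\Omega(n)$ zeros of $Z_G$.
\end{lemma}

\begin{proof}
As a polynomial in $\theta$, $\tZ_G$ is the sum of $(-\theta)^{|E'|}$ over edge sets $E'$ with all degrees even. It has constant term $1$ and at most $dn/2$ roots $z$. By Newton's identities, $\sum_zz^{-k}=0$ for every $k\ge1$ less than the girth. All roots satisfy $|z|\ge\rho$ for some $\rho=\rho(d)>0$ \cite[Chapter~7]{Bar16}.

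Let $U$ be a small convex open neighborhood of $[0,\theta]$. Suppose that along a subsequence only $o(n)$ roots lie in $U$. The functions
\[
h(w)=\frac1n\sum_{z\notin U}\log(1-w/z),\qquad h(0)=0,
\]
are analytic on $U$ and have locally uniformly bounded derivatives. The $k$th Taylor coefficient of $h$ at $0$ is eventually $\frac1{kn}\sum_{z\in U}z^{-k}=o(1)$. By Montel's theorem, $h\to0$ on $U$. Then
\[
\varphi_G(\beta)\le\operatorname{Re}h(\theta)+o(1)\cdot\log(1+1/\rho)\to0,
\]
a contradiction. The map $w\mapsto2\atanh w$ carries the roots in $U$ to zeros of $Z_G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zeros}}

Take $H$ and $\beta_0$ from Theorem~\ref{thm:lifts}, and fix $\beta\in(\beta_0,\bKS)$. Since $H$ is Ramanujan, the form \eqref{e:hess} is negative definite. So there is $\rho>0$ such that $F_H\le0$ on $B=\{\|x\|\le\rho\}$ and $F_H<0$ on the shell $B'=\{\rho/2\le\|x\|\le\rho\}$. The origin is stable by Lemma~\ref{l:stable}(a). By Theorem~\ref{thm:lifts}, Proposition~\ref{p:moments} and Markov's inequality, there is $c>0$ such that with high probability
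\begin{equation}\label{e:event}
\tZ_G(\beta)\ge e^{3cn},\qquad e^{-cn}\le\tZ_G[B]\le e^{cn},\qquad\tZ_G[B']\le e^{-3cn}.
\end{equation}

On this event, the configurations with profile in $B$ have Gibbs mass less than $1/2$. For large $m$, Glauber dynamics can leave this set only from profiles in $B'$. The conductance is therefore at most $e^{-2cn}$, and the mixing time is $e^{\Omega(n)}$.

The logarithm of each partition function in \eqref{e:event} is $dn$-Lipschitz in $\beta$. So the same event gives the bounds required for (a) and (c) on a fixed open interval around $\beta$. Countably many of these intervals cover $(\beta_0,\bKS)$.

By (L1) and (L2), for each $i$ there is an arbitrarily large simple lift of girth greater than $i$ that satisfies $\lambda(G)\le\Lambda+1/i$ and the first $i$ events. These lifts form a sequence satisfying (a) and (c). Part (b) follows from Lemma~\ref{l:zeros}, because every neighborhood of $[0,\beta_0]$ is a neighborhood of $[0,\beta]$ for some $\beta>\beta_0$. \qed

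\subsection{Proof of Theorem~\ref{thm:lps}}

We take double covers of the graphs of Lubotzky, Phillips and Sarnak. Let $\mathcal G$ be the group of integer quaternions $a_0+a_1\mathbf i+a_2\mathbf j+a_3\mathbf k$ with $a_0$ odd, $a_1,a_2,a_3$ even, and norm a power of $53$, modulo the scalars $\pm53^t$. Let $\mathcal S$ be its $54$ generators of norm $53$, normalized by $a_0>0$. We use two results from \cite{LPS88} and \cite[Chapter~7]{Lub94}.
\begin{itemize}
\item Let $p\equiv1\pmod4$ be a large prime modulo which $53$ is a square. Reduction modulo $p$ maps $\mathcal G$ onto $\mathrm{PSL}_2(p)$, and the resulting Cayley graph has girth at least $2\log_{53}p$.
\item For every congruence quotient of $\mathcal G$ of level prime to $53$, all eigenvalues of its Cayley graph other than $\pm54$ lie in $[-\Lambda,\Lambda]$.
\end{itemize}

The $\mathbf i$-coefficient is additive modulo $4$ on $\mathcal G$, so $\chi(a)=(-1)^{a_1/2}$ is a character. Up to signs and permutations of the last three coordinates, the generators are $(1,6,4,0)$, $(3,6,2,2)$ and $(7,2,0,0)$. These classes have $24$, $24$ and $6$ members, and the sums of $\chi$ over them are $8$, $-24$ and $2$. Thus $\sum_{a\in\mathcal S}\chi(a)=-14$.

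Let $G$ be the Cayley graph of $\mathrm{PSL}_2(p)\times\{\pm1\}$ with generators $(a\bmod p,\chi(a))$. The group $\mathrm{PSL}_2(p)$ has no subgroup of index two, and $\chi$ is not constant on $\mathcal S$. Hence $G$ is connected and not bipartite. It is a congruence quotient of level $4p$, so it is Ramanujan. Its girth is at least $2\log_{53}p$.

The second coordinate is a $\pm1$ eigenvector of $G$ with eigenvalue $-14$. Using $\log\cosh t\le t^2/2$ in \eqref{e:cut}, we get
\[
\varphi_G(\beta)\ge\tfrac72\beta-\tfrac{27}8\beta^2-\log2>0.002\qquad\text{for }0.97\,\bKS\le\beta\le\bKS=0.27646\ldots
\]
This is (a), and Lemma~\ref{l:zeros} gives (b). \qed

\section{The Free Energy of Near-Ramanujan Graphs}\label{s:converse}

We now apply the Bethe functional to $G$ itself. Ab\'ert, Glasner and Vir\'ag \cite{AGV16} proved that along any near-Ramanujan sequence, for each fixed $\ell$, all but $o(n)$ balls of radius $\ell$ induce trees.

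\begin{lemma}\label{l:radial}
Fix a near-Ramanujan sequence, $\beta$, $\rho\in(0,1]$ and $c>0$. Suppose that the following hold.
\begin{enumerate}
\item On the $d$-regular tree, for all large $\ell$, every boundary condition outside the ball of radius $\ell$ gives the root a mean of absolute value less than $\rho$.
\item For all large $n$, we have $-\langle x,\nabla F_G(x)\rangle\ge c\|x\|^2$ whenever $\|x\|_\infty<\rho$.
\end{enumerate}
Then $\varphi'_G(\beta)\to0$.
\end{lemma}

\begin{proof}
Expectations are under the Gibbs measure. Let $\mathcal F_u^\ell$ be generated by the spins at distance greater than $\ell$ from $u$, and let $M_u^\ell=\E[\sigma_u\mid\mathcal F_u^\ell]$. This is a reverse martingale in $\ell$, so its increments are orthogonal. For any large fixed $\ell_0$, there is therefore $\ell\in(\ell_0,2\ell_0]$ with
\[
\sum_u\E(M_u^{\ell-1}-M_u^{\ell+1})^2\le2n/\ell_0 .
\]
Call $u$ \emph{good} if its ball of radius $\ell$ induces a tree. Put $x_u=M_u^\ell$ for good $u$, and $x_u=0$ otherwise. For $v\sim u$, put $y_{uv}=\E[\sigma_v\mid\mathcal F_u^\ell]$.

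We have $\mathcal F_v^{\ell+1}\subseteq\mathcal F_u^\ell\subseteq\mathcal F_v^{\ell-1}$. So both $y_{uv}$ and $M_v^\ell$ are at least as close to $M_v^{\ell-1}$ in $L^2$ as $M_v^{\ell+1}$ is. Consequently
\begin{equation}\label{e:close}
\sum_u\sum_{v\sim u}\E(y_{uv}-x_v)^2=O(n/\ell_0)+o(n).
\end{equation}

Let $u$ be good, and condition on $\mathcal F_u^\ell$. For $v\sim u$, the law of $(\sigma_u,\sigma_v)$ is an exponential tilt of $\omega$, so it equals $\nu_{x_u,y_{uv}}$. Its parameter $\alpha'_v$ in \eqref{e:param} is the mean of $\sigma_v$ with the edge $uv$ deleted. The tree recursion gives $\atanh x_u=-\sum_{v\sim u}\atanh(\theta\alpha'_v)$. By Lemma~\ref{l:exp}(b), this says that
\[
D\atanh x_u-\sum_{v\sim u}\partial_xI_2(x_u,y_{uv})=0 .
\]
Replacing $y_{uv}$ by $x_v$ turns the left side into $\partial_uF_G(x)$.

All these conditional means have absolute value at most $\tanh(d\beta/2)<1$, and $\nabla I_2$ is Lipschitz in that range. So \eqref{e:close} gives $\E\|\nabla F_G(x)\|^2=O(n/\ell_0)+o(n)$. The two hypotheses imply $\|x\|\le\|\nabla F_G(x)\|/c$, so $\E\|x\|^2$ obeys the same bound.

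Finally, \eqref{e:param} shows that $\E[\sigma_u\sigma_v\mid\mathcal F_u^\ell]=-\theta+O(x_u^2+y_{uv}^2)$ for good $u$. Hence
\[
\varphi'_G(\beta)=-\frac1{2n}\sum_{uv\in E}\big(\E[\sigma_u\sigma_v]+\theta\big)=O(1/\ell_0)+o(1).
\]
Letting $\ell_0\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The upper bounds on $\bR$ follow from Theorem~\ref{thm:zeros}(a). For the lower bounds, note that $\varphi_G(0)=0$ and $|\varphi'_G|\le d$. By dominated convergence, it suffices to verify the hypotheses of Lemma~\ref{l:radial} at every $\beta$ in the claimed range.

\emph{Beyond uniqueness.} Restrict to $\beta\le(\bU+\bKS)/2$. By Lemma~\ref{l:exp}(a) and \eqref{e:hess}, for small $\|x\|_\infty$,
\[
-\langle x,\nabla F_G(x)\rangle\ge\big((1-b)^2-o(1)-O_d(\|x\|_\infty^2)\big)\|x\|^2 .
\]
So hypothesis (b) holds with some $\rho=\rho(d)>0$.

On the tree, the root mean is at most $(d/D)h_\ell$ in absolute value, where $h_0=\infty$ and $h_{\ell+1}=D\atanh(\theta\tanh h_\ell)$. This map is increasing and strictly concave on $(0,\infty)$ when $\theta>0$, with slope $D\theta$ at the origin. Its largest fixed point $\lim h_\ell$ is therefore $0$ for $\beta\le\bU$, and tends to $0$ as $\beta\downarrow\bU$. Thus hypothesis (a) holds on $[0,\bU+\delta]$ for some $\delta>0$.

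\emph{Large degree.} Take $\rho=1$, so that hypothesis (a) is automatic. Let $q=\|x\|^2/n$ and
\[
\psi(q)=\frac{\atanh\sqrt q}{\sqrt q}=\sum_{i\ge0}\frac{q^i}{2i+1}.
\]
Lemma~\ref{l:exp}(b) gives
\[
-\langle x,\nabla F_G(x)\rangle=\sum_ux_u\atanh x_u+\theta\langle x,Ax\rangle+\theta^2\big(dqn-\langle x^2,Ax^2\rangle\big)+O(d\theta^3qn).
\]
The first sum is at least $qn\psi(q)$, by Jensen's inequality. The spectral condition gives $\langle x,Ax\rangle\ge-\lambda(G)qn$ and $\langle x^2,Ax^2\rangle\le dq^2n+\lambda(G)qn$. So once $\lambda(G)\le\Lambda+1$,
\[
-\langle x,\nabla F_G(x)\rangle\ge\big(\psi(q)+b^2(1-q)-2b-O(d^{-1/2})\big)\|x\|^2 .
\]

The function $\psi(q)+b^2(1-q)-2b$ decreases in $b\in[0,1]$, and its second derivative in $q$ is at least $2/5$. At $q=9/25$ we have $\psi=\frac53\log2$ and $\psi'=\frac{25}{18}(\frac{25}{16}-\frac53\log2)$. For $b=0.764$, the value of the function at this point exceeds $0.0008$, and its slope is less than $0.019$ in absolute value. Its minimum over $q$ is therefore at least $0.0008-\frac54(0.019)^2>0.0003$. Since $b=\beta/\bKS+O(1/d)$, hypothesis (b) holds for all $\beta\le0.764\,\bKS$ when $d$ is large.

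\emph{The algorithm.} Fix $\beta<\bR$ and $c>0$. There are a rational $\Lambda'>\Lambda$ and an $n_0$ such that $|\varphi_G(\beta)|\le c/2$ whenever $n\ge n_0$ and $\lambda(G)\le\Lambda'$. Otherwise some near-Ramanujan sequence would contradict the definition of $\bR$.

The algorithm tests these two conditions and declines if either fails. If both hold, it outputs $\zeta^n$, where $\zeta$ is a fixed rational within a factor $e^{c/2}$ of $2((1+e^\beta)/2)^{d/2}$. By Friedman's theorem \cite{Fri08}, it declines on a random regular graph with probability $o(1)$.
\end{proof}

\begin{thebibliography}{BBKMW21}\small

\bibitem[AGV16]{AGV16} M. Ab\'ert, Y. Glasner and B. Vir\'ag. The measurable Kesten theorem. \emph{Ann. Probab.} 44 (2016).

\bibitem[AKV24]{AKV24} N. Anari, F. Koehler and T.-D. Vuong. Trickle-down in localization schemes and applications. STOC 2024.

\bibitem[Bar16]{Bar16} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

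\bibitem[BBKMW21]{BBKMW21} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT 2021. arXiv:2008.12237.

\bibitem[BC19]{BC19} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190 (2019).

\bibitem[BHLLR26]{BHLLR26} F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts. On zeros and algorithms for disordered systems II: The antiferromagnetic Ising model up to Kesten--Stigum. arXiv:2610.40598.

\bibitem[BKW20]{BKW20} A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.

\bibitem[BS19]{BS19} \'A. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} 47 (2019).

\bibitem[CF16]{CF16} P. Csikv\'ari and P. E. Frenkel. Benjamini--Schramm continuity of root moments of graph polynomials. \emph{European J. Combin.} 52 (2016).

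\bibitem[CLMS22]{CLMS22} A. Coja-Oghlan, P. Loick, B. F. Mezei and G. B. Sorkin. The Ising antiferromagnet and max cut on random regular graphs. \emph{SIAM J. Discrete Math.} 36 (2022).

\bibitem[CWZ26]{CWZ26} Z. Chen, C. Wang and X. Zhang. Zero-freeness for random regular graphs up to the replica symmetry breaking threshold. arXiv:2610.40510.

\bibitem[DM10]{DM10} A. Dembo and A. Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.} 20 (2010).

\bibitem[Fri08]{Fri08} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem[GKK24]{GKK24} A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645.

\bibitem[G\v SV15]{GSV15} A. Galanis, D. \v Stefankovi\v c and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. \emph{J. ACM} 62 (2015).

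\bibitem[G\v SZ26]{GSZ26} A. Galanis, D. \v Stefankovi\v c and X. Zhang. Simulated annealing and non-reconstruction for general spin systems on random regular graphs. arXiv:2612.35408.

\bibitem[HS87]{HS87} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46 (1987).

\bibitem[KLR22]{KLR22} F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT 2022.

\bibitem[Kun24]{Kun24} D. Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. SODA 2024.

\bibitem[KY24]{KY24} D. Kunisky and X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. FOCS 2024. arXiv:2404.17012.

\bibitem[LPS88]{LPS88} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8 (1988).

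\bibitem[Lub94]{Lub94} A. Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.

\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PR17]{PR17} V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.} 46 (2017).

\bibitem[SS14]{SS14} A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.} 42 (2014).

\bibitem[SST14]{SST14} A. Sinclair, P. Srivastava and M. Thurley. Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. \emph{J. Stat. Phys.} 155 (2014).

\bibitem[TAP77]{TAP77} D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977).

\bibitem[WF09]{WF09} Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. NeurIPS 2009.

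\end{thebibliography}
\end{document}
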